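\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

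\begin{document}

\title[Symmetry Groups of Algebraically Flat Systems]{Algebraic Symmetry Groups of Algebraically Flat Control Systems Have Rank at Most the Number of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that symmetry can obstruct flatness. Suppose that an algebraic control system with $m$ controls is flat in the differential algebraic sense of Fliess, L\'evine, Martin, and Rouchon, so that its flat outputs are algebraic functions of the states, the controls, and any number of their derivatives. Then every connected linear algebraic group acting algebraically by time preserving symmetries has rank at most $m$. The group is not assumed to preserve the flat outputs. A complex simple Lie algebra attains the bound if and only if it is not of type $G_2$, $F_4$, or $E_8$. As one consequence, the equation for an $N$-qubit gate has no algebraic flat output unless it has at least $2^N-1$ controls. Transcendental flat outputs are not covered, and for tori the bound fails if they are allowed.
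\end{abstract}

\maketitle

\tableofcontents

\section{Brief Background on Flatness and Symmetry}

\subsection{Introduction}
When can the trajectories of a control system be written down without integrating anything? This question goes back to Monge, and in control theory it leads to dynamic feedback linearization and to flatness. Symmetry is one of the few systematic tools for answering it affirmatively. In the theory of cascade feedback linearization \cite{Vassiliou}, \cite{Klotz}, \cite{CKV}, one linearizes the quotient of a system by a symmetry group $G$, and then spends some of the controls to solve the reconstruction equation on $G$.

This paper is concerned with the opposite question: which groups can be symmetries of a flat system with a given number of controls? In the last section of his thesis \cite{Klotz}, Klotz observes that the algebraic structure of $G$ seems to have little bearing on whether a cascade linearization exists, and he asks whether every dynamically linearizable system with symmetry is a cascade. We will see that, for flat outputs given by algebraic functions, the structure of $G$ imposes a sharp restriction on \textit{every} linearization, whether or not it comes from a cascade.

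The main result, Theorem \ref{main}, says that if an algebraic control system with $m$ controls has an algebraic flat output, and if $G$ is a connected linear algebraic group acting algebraically by time preserving symmetries, then
\begin{equation}\label{bound}
\rank G\leq m.
\end{equation}
Here the rank is the dimension of a maximal torus. There is no assumption on the number of states, on the form of the equations, or on the order of the flat output. In particular, only finitely many semisimple Lie algebras occur for each $m$. Theorem \ref{classification} settles the case of equality for simple groups: a complex simple Lie algebra of rank $\ell$ occurs with $\ell$ controls exactly when it is not of type $G_2$, $F_4$, or $E_8$.

If $G$ transformed the $m$ flat outputs among themselves, then (\ref{bound}) would be the classical fact that a torus acting faithfully on a variety of dimension $m$ has dimension at most $m$. The difficulty is that a symmetry usually takes a flat output to a function of that output \textit{and its derivatives}. Thus $G$ acts only on spaces of large dimension, and no dimension count is available.

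The restriction to algebraic functions is part of the original definition of flatness in \cite{FLMR}, and it is essential to the proof. Example \ref{log example} shows that (\ref{bound}) fails for tori when logarithms are admitted. We do not decide whether it survives for semisimple groups and smooth flat outputs.

Section 2 collects the facts about valuations that will be needed. Section 3 contains the heart of the argument, which is a statement about differential fields. Section 4 applies it to control systems and treats the case of equality.

\subsection{Algebraic Control Systems}
All fields have characteristic zero. The derivation of a differential field is denoted by $D$, or by a dot. We write $F\langle y\rangle$ for the differential field generated by $y$ over $F$, and $\ol{F}$ for an algebraic closure. Elements are \textit{differentially independent} over $F$ if they satisfy no nonzero algebraic differential equation with coefficients in $F$. For these notions see \cite{Kolchin}.

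Except in Section 3, $k$ is an algebraically closed differential field whose constants contain $\CC$. It is the field of admissible functions of time. One may take $k=\CC$ for autonomous problems, or the algebraic closure of the field of meromorphic germs in $t$ for time-varying ones.

\begin{defn}\cite{FLMR}
An \textbf{algebraic control system} is a finitely generated differential field extension $K$ of $k$. Its \textbf{number of controls} $m$ is the differential transcendence degree of $K$ over $k$. The system is \textbf{algebraically flat} if there are $y_1,\ldots,y_m\in\ol{K}$, differentially independent over $k$, such that $\ol K$ is algebraic over $k\langle y_1,\ldots,y_m\rangle$. We call $y$ an \textbf{algebraic flat output}.
\end{defn}

A system $\dot\bx=\bff(t,\bx,\bu)$ on an irreducible variety, with $\bff$ rational over $k$, gives the field $K=k(\bx,\bu,\dot\bu,\ddot\bu,\ldots)$. Real systems are included by complexification, and an angle is represented by its sine and cosine. Suppose that such a system has a flat output in the usual local sense whose components are analytic functions, algebraic over $K$. Modulo $dt$, the differentials of $\bx$ and $\bu$ are then combinations of the differentials of the $y_l^{(j)}$. By the Jacobian criterion, $\bx$ and $\bu$ are algebraic over $k\langle y\rangle$, so the system is algebraically flat.

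\begin{defn}\label{symmetry def}
An \textbf{algebraic symmetry group} of $K$ is a connected linear algebraic group $G$ over $\CC$ acting faithfully on $K$ such that:
\begin{enumerate}
\item each element of $G$ is a $k$-automorphism that commutes with $D$,
\item $K$ is an increasing union of $G$-stable subfields $K_N=k(M_N)$, where $M_N$ is a variety over $k$ on which $G$ acts algebraically.
\end{enumerate}
\end{defn}

For instance, $G$ may act algebraically on the space of states and controls by extended static feedback transformations that preserve the system, with $M_N$ the $N$th prolongation of that space. The action is not required to be free.

\begin{ex}\label{Lie type example}
Let $G$ be a connected linear algebraic group with Lie algebra $\mf g$, and consider
\begin{equation}\label{Lie type}
\dot\bz=\bff(t,\bz,\bu),\qquad \dot g=g\,p(t,\bz,\bu),\qquad g\in G,
\end{equation}
where $\bff$ and the $\mf g$-valued function $p$ are rational over $k$. Left translations make $G$ an algebraic symmetry group.
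\end{ex}
When the first equation is a Brunovsk\'y normal form, (\ref{Lie type}) is a \textit{contact sub-connection} in the language of \cite{Vassiliou} and \cite{Klotz}. Note that every $G$ is a symmetry group of systems with a single control, so (\ref{bound}) really is a consequence of flatness.

\begin{ex}\label{log example}
The system
\begin{equation}
\dot x_1=u\,x_1,\qquad \dot x_2=t\,u\,x_2
\end{equation}
has one control and is invariant under the two-dimensional torus that rescales $x_1$ and $x_2$.
\end{ex}
The function $y=t\log x_1-\log x_2$ is a flat output, since $\dot y=\log x_1$. By (\ref{bound}) there is no algebraic one.

\subsection{Earlier Work on Obstructions and Symmetry}
Flatness is understood for one control \cite{CLM} and for driftless systems with two controls \cite{MR}. For an arbitrary number of controls, the standard necessary condition that is independent of the order of the flat output is the ruled manifold criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}. It is satisfied by every system that is affine in the controls.

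Symmetry has mostly been used to construct linearizations. Linearizable quotients are characterized in \cite{DTV} and \cite{KV}. Cascade linearization was introduced by Vassiliou \cite{Vassiliou}. Klotz \cite{Klotz} gave necessary conditions and sufficient conditions for its last step when $\dim G=1$, and Clelland, Klotz, and Vassiliou \cite{CKV} turned cascades into dynamic feedback linearizations. Flat outputs that are preserved by a symmetry group are discussed by Martin, Murray, and Rouchon \cite{MMR}, and are constructed for certain mechanical systems in \cite{WKK}. We know of no earlier bound on the rank of the symmetry group of a general flat system with $m\geq2$ controls.

The model for our results is Demazure's work \cite{Demazure} on the Cremona group, that is, the automorphism group of $\CC(y_1,\ldots,y_m)$. Its tori have dimension at most $m$, and its simple subgroups of rank $m$ are of type $A$. Theorems \ref{main} and \ref{classification} show that for the differential field $\CC\langle y_1,\ldots,y_m\rangle$ the first statement persists, while the list in the second grows by exactly the types $B$, $C$, $D$, $E_6$, and $E_7$.

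\section{Valuations and Series with a Derivation}

\subsection{Background on Valuations}
Valuations are real valued and written additively. We will use the following standard facts, for which a general reference is \cite{EP}.

\begin{enumerate}
\item[(V1)] A valuation $v$ on a field $F$ extends to $\ol F$. Any two extensions differ by an automorphism of $\ol F$ over $F$, and their values lie in the $\QQ$-span of $v(F^\times)$.
\item[(V2)] Let $\xi\in\ol F^{\,\times}$ have minimal polynomial $\sum_{i=0}^n p_iX^i$ over $F$. The values of $\xi$ under the extensions of $v$ are exactly the negatives $\sigma_1\leq\cdots\leq\sigma_n$ of the slopes of the Newton polygon, listed with multiplicity. Each $\sigma_l$ has the form $(v(p_i)-v(p_j))/(j-i)$, and it depends continuously on the values of the nonzero coefficients.
\item[(V3)] (Abhyankar's inequality.) For an extension $F\subset F'$ of valued fields,
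\[
\trdeg(\res F'/\res F)+\dim_\QQ\left(\QQ\otimes v(F'^\times)/v(F^\times)\right)\leq\trdeg(F'/F),
\]
where $\res F$ is the residue field.
\end{enumerate}

We also use repeatedly that derivations extend uniquely to algebraic extensions. Thus an embedding of $\ol F$ that intertwines two derivations on $F$ intertwines them on $\ol F$. Likewise, if a derivation maps a subfield $F$ into a subfield $F'\supset F$, then it maps $\ol F$ into $\ol{F'}$.

\subsection{Hahn Series}
The degenerations in this paper will all be described by one kind of series.

\begin{defn}
Let $F$ be an algebraically closed differential field, $\Gamma\subset\RR$ a $\QQ$-subspace, and $\lambda:\Gamma\to F$ a $\QQ$-linear map. The \textbf{Hahn field} $H(F,\Gamma,\lambda)$ consists of the formal sums $\sum_{\gamma\in\Gamma}c_\gamma\eps^\gamma$ with $c_\gamma\in F$ and well-ordered support. Its valuation $v$ is the least exponent, and its derivation is defined term by term by
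\begin{equation}
D(c\,\eps^\gamma)=\left(Dc+\lambda(\gamma)c\right)\eps^\gamma.
\end{equation}
If $v(h)\geq0$, then the \textbf{residue} $\res h$ is the coefficient of $\eps^0$.
\end{defn}

This field is algebraically closed \cite{MacLane}.

\begin{lem}\label{log derivative}
In $H(F,\Gamma,\lambda)$ we have $v(Dh)\geq v(h)$, and $\res$ is a homomorphism of differential rings. If $h$ has leading term $c\,\eps^\gamma$, then $v(Dh/h)\geq0$ and
\begin{equation}
\res\frac{Dh}{h}=\frac{Dc}{c}+\lambda(\gamma).
\end{equation}
\end{lem}
\begin{proof}
The first two statements hold because $D$ does not change exponents and $\lambda(0)=0$. For the last, write $h=c\,\eps^\gamma(1+\eta)$ with $v(\eta)>0$. The logarithmic derivative of $1+\eta$ has positive valuation.
\end{proof}

\section{Reconstruction Equations in a Flat Field}

For a torus, the reconstruction equation has the form $\dot\xi_i=a_i\xi_i$, where the $a_i$ are functions on the quotient system. In this section we prove that flatness forbids any differential relation among the $a_i$. The proof is an induction that enlarges the ground field, so in this section $k$ is an arbitrary differential field.

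\begin{thm}\label{core}
Let $k\subset E\subset\Omega$ be differential fields, with $E$ and $\Omega$ algebraically closed. Assume the following:
\begin{enumerate}
\item $\Omega$ is algebraic over $k\langle y_1,\ldots,y_m\rangle$, where the $y_l$ are differentially independent over $k$,
\item $\xi_1,\ldots,\xi_r$ is a transcendence basis of $\Omega$ over $E$, and $a_i:=D\xi_i/\xi_i$ belongs to $E$ for each $i$.
\end{enumerate}
Then $a_1,\ldots,a_r$ are differentially independent over $k$. Consequently so are $\xi_1,\ldots,\xi_r$, and $r\leq m$.
\end{thm}

Here is the idea. We push a generic trajectory toward infinity by rescaling the $\xi_i$, and then we add an arbitrary perturbation to its flat output. A very small perturbation does not affect the sizes of the $\xi_i$, and a very large one erases all memory of the rescaling. At the first scale where the sizes begin to change, they change in one rational direction. This direction will account for one arbitrary function, and the other $r-1$ directions will satisfy the hypotheses again.

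For the rest of this section we keep the notation of Theorem \ref{core} and assume $r\geq1$, which forces $m\geq1$. For $\chi\in\ZZ^r$ we write $\xi^\chi=\xi_1^{\chi_1}\cdots\xi_r^{\chi_r}$.

\subsection{Perturbing the Flat Output at Infinity}\label{perturb section}
Choose $\nu=(\nu_1,\ldots,\nu_r)\in\RR^r$ with entries linearly independent over $\QQ$, and let $\Gamma$ be their $\QQ$-span. Define $\lambda:\Gamma\to E$ by $\lambda(\nu_i)=a_i$, and put $H=H(E,\Gamma,\lambda)$. The assignment $\xi_i\mapsto\eps^{\nu_i}$ defines a differential $E$-embedding of $E(\xi)$ in $H$. We extend it to a differential embedding
\begin{equation}\label{iota}
\iota:\Omega\to H.
\end{equation}

Let $W_1,\ldots,W_m$ be differential indeterminates. A nonzero differential polynomial $f$ in $y$ over $k$ has a finite Taylor expansion
\begin{equation}\label{Taylor}
f(\iota y+W)=\sum_I f_IW^I,\qquad f_I\in H,
\end{equation}
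where $W^I$ runs over the monomials in the $W_l^{(j)}$. Let $|I|$ be the degree of $W^I$. For $\rho\in\RR$ define
\begin{equation}\label{v rho}
v_\rho(f)=\min_I\left(v(f_I)+\rho\,|I|\right).
\end{equation}
This is the restriction of a Gauss valuation, so it extends to a valuation on $k\langle y\rangle$. It describes a generic perturbation of size $\eps^\rho$. Moving a valuation by enlarging a ball in this way is a familiar device in non-Archimedean geometry \cite{Berkovich}.

\begin{lem}\label{family}
The valuations $v_\rho$ have the following properties.
\begin{enumerate}
\item For each nonzero $f\in k\langle y\rangle$, the function $\rho\mapsto v_\rho(f)$ is continuous, and it consists of finitely many pieces $\gamma+n\rho$ with $\gamma\in\Gamma$ and $n\in\ZZ$.
\item For each such $f$, we have $v_\rho(f)=v(\iota f)$ when $\rho$ is large enough.
\item There is $M\geq0$ such that, for $\rho<-M$, all values of $v_\rho$ lie in $\ZZ\rho$.
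\end{enumerate}
\end{lem}
\begin{proof}
It is enough to consider polynomials. Item (1) is clear from (\ref{v rho}), and item (2) holds because the constant term of (\ref{Taylor}) is $\iota f\neq0$.

For item (3), choose $M\geq0$ with $v(\iota y_l)\geq-M$ for all $l$. By Lemma \ref{log derivative}, all derivatives of the $\iota y_l$ satisfy the same inequality. If $f$ has degree $n$, then $f_I$ is a polynomial over $k$ of degree at most $n-|I|$ in these derivatives. Hence for $\rho<-M$,
\[
v(f_I)+\rho|I|\geq-M(n-|I|)+\rho|I|\geq n\rho.
\]
Equality holds for the nonzero terms with $|I|=n$, whose coefficients are in $k$. Thus $v_\rho(f)=n\rho$.
\end{proof}

\subsection{The First Critical Scale}
For a valuation $w$ on $\Omega$, write $w(\xi)=(w(\xi_1),\ldots,w(\xi_r))\in\RR^r$.

\begin{prop}\label{critical}
There exist $\rho_0\in\Gamma$, $\rho\in\RR\setminus\Gamma$, a nonzero vector $d\in\QQ^r$, and an extension $w$ of $v_\rho$ to $\Omega$ such that
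\begin{equation}\label{moved}
w(\xi)=\nu+(\rho-\rho_0)\,d.
\end{equation}
\end{prop}
\begin{proof}
Apply (V2) and Lemma \ref{family}(1) to the minimal polynomials of the $\xi_i$ over $k\langle y\rangle$. We obtain a finite set $\mathcal L$ of affine maps
\[
\ell(\rho)=c+\rho\,d,\qquad c\in\Gamma^r,\quad d\in\QQ^r,
\]
with the following property: for every $\rho$ and every extension $w$ of $v_\rho$, there is $\ell\in\mathcal L$ with $w(\xi)=\ell(\rho)$. Define
\[
A=\{\rho\in\RR\setminus\Gamma\colon w(\xi)=\nu\text{ for some extension $w$ of }v_\rho\}.
\]

First we show that $A$ is not empty. Since $\ZZ^r$ is not contained in finitely many hyperplanes, we may choose $\chi\in\ZZ^r$ so that $\chi\cdot(\ell-\nu)$ is not the zero function for any $\ell\in\mathcal L$ other than the constant map $\nu$. Take $\rho\notin\Gamma$ large. By Lemma \ref{family}(2), the minimal polynomial of $\xi^\chi$ has the same Newton polygon for $v_\rho$ as for $v\circ\iota$. Hence some extension $w$ of $v_\rho$ satisfies $w(\xi^\chi)=v(\iota\xi^\chi)=\chi\cdot\nu$. Writing $w(\xi)=\ell(\rho)=c+\rho d$, we find
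\[
\chi\cdot(c-\nu)+\rho\,(\chi\cdot d)=0.
\]
The first term is in $\Gamma$ and $\rho$ is not, so both terms vanish. By the choice of $\chi$, the map $\ell$ is the constant $\nu$, and $\rho\in A$.

Next, $A$ is bounded below. Indeed, if $\rho<-M$ and $\rho\notin\Gamma$, then every extension of $v_\rho$ takes its values in $\QQ\rho$, which does not contain $\nu_1$.

Let $\rho_0=\inf A$. Choose a new $\chi\in\ZZ^r$ such that
\begin{equation}\label{separate}
\chi\cdot\ell(\rho_0)\neq\chi\cdot\nu\quad\text{for all $\ell\in\mathcal L$ with }\ell(\rho_0)\neq\nu.
\end{equation}
Let $\sigma_1(\rho)\leq\cdots\leq\sigma_n(\rho)$ be the values of $\xi^\chi$ under the extensions of $v_\rho$, as in (V2). They are continuous in $\rho$, and one of them equals $\chi\cdot\nu$ whenever $\rho\in A$. Therefore $\sigma_j(\rho_0)=\chi\cdot\nu$ for some $j$.

Now take $\rho<\rho_0$ outside $\Gamma$, and choose an extension $w$ of $v_\rho$ with $w(\xi^\chi)=\sigma_j(\rho)$. Write $w(\xi)=\ell(\rho)=c+\rho d$, so that $\chi\cdot\ell(\rho)=\sigma_j(\rho)$. If $\rho$ is close enough to $\rho_0$, then (\ref{separate}) and the finiteness of $\mathcal L$ force $\ell(\rho_0)=\nu$. This gives (\ref{moved}). Since $\rho\notin A$ we have $d\neq0$, and then $c+\rho_0d=\nu$ shows that $\rho_0\in\Gamma$.
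\end{proof}

Fix $\rho_0$, $\rho$, $d$, and $w$ as in Proposition \ref{critical}. We next realize $w$ by a series expansion. Let $q,z_2,\ldots,z_m$ be differential indeterminates over $\Omega$, put $z_1=1$, and set
\begin{equation}\label{primed fields}
k'=k\langle q,z\rangle,\qquad E'=\ol{E\langle q,z\rangle}\ \subset\ \Omega'=\ol{\Omega\langle q,z\rangle}.
\end{equation}
One should think of $q$ as $\dot W_1/W_1$ and of $z_l$ as $W_l/W_1$. Extend $\lambda$ to $\Gamma'=\Gamma\oplus\QQ\rho$ by $\lambda(\rho)=q$, and let $H'=H(E',\Gamma',\lambda)$. It contains $H$ as a differential subfield.

\begin{lem}\label{realize}
There is a differential $k$-embedding $\jmath:\Omega\to H'$ with $v\circ\jmath=w$.
\end{lem}
\begin{proof}
Substitute $W_l=z_l\eps^\rho$ in (\ref{Taylor}). Then $W_l^{(j)}$ becomes $z_{l,j}\eps^\rho$, where $z_{l,j}=(D+q)^jz_l$. Apart from $z_{1,0}=1$, the $z_{l,j}$ are obtained from $q,z_2,\ldots,z_m$ and their derivatives by a triangular change of variables, so they are algebraically independent over $E$. Hence the monomials $W^I$ of a fixed degree have coefficients that are linearly independent over $E$, and their contributions to the leading term cannot cancel. Monomials of different degrees contribute exponents in different cosets of $\Gamma$.

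It follows that $y_l\mapsto\iota y_l+z_l\eps^\rho$ defines a differential embedding of $k\langle y\rangle$ in $H'$ that induces $v_\rho$. Extend it to $\Omega$. By (V1), after composing with an automorphism of $\Omega$ over $k\langle y\rangle$, it induces $w$.
\end{proof}

\subsection{Differential Independence}
We are now ready to prove the main result of this section.

\begin{proof}[Proof of Theorem \ref{core}]
We argue by induction on $r$, for all ground fields at once. There is nothing to prove when $r=0$, so let $r\geq1$ and use the constructions above.

For any nonsingular integer matrix, we may replace the $\xi_i$ by the corresponding monomials, and $a$, $\nu$, $d$ by their images under that matrix. This changes neither the hypotheses nor the conclusion, and it preserves (\ref{moved}) and the relations $\lambda(\nu_i)=a_i$. So we may assume that $d=(d_1,0,\ldots,0)$ with $d_1\neq0$.

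Suppose that $P(a_1,\ldots,a_r)=0$ for a nonzero differential polynomial $P$ over $k$.

\textbf{Step 1:} Let $c_i\in E'$ be the leading coefficient of $\jmath(\xi_i)$. The leading exponents are given by (\ref{moved}). By Lemma \ref{log derivative}, each $\jmath(a_i)$ has nonnegative valuation, and the residues $b_i=\res\jmath(a_i)\in E'$ are
\begin{equation}\label{b}
b_1=d_1q+e+\frac{Dc_1}{c_1},\qquad b_i=a_i+\frac{Dc_i}{c_i}\quad(2\leq i\leq r),
\end{equation}
where $e=\lambda(\nu_1-d_1\rho_0)\in E$. Applying $\res\circ\jmath$ to the relation gives $P(b_1,\ldots,b_r)=0$.

\textbf{Step 2:} Now we let $q$ become large. In $H(E',\QQ,0)$ we have $D\eps=0$, and $q\eps^{-1}$ is differentially transcendental over $E\langle z\rangle$. So there is a differential embedding
\[
s:E'\to H(E',\QQ,0)
\]
that is the identity on $E\langle z\rangle$ and has $s(q)=q\eps^{-1}$. Let $\tilde c_i\in E'$ be the leading coefficient of $s(c_i)$. Logarithmic derivatives have nonnegative valuation by Lemma \ref{log derivative}. Hence (\ref{b}) shows that $\eps\,s(b_1)$ and $s(b_2),\ldots,s(b_r)$ have nonnegative valuation, with
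\begin{equation}
\res\left(\eps\,s(b_1)\right)=d_1q,\qquad \res s(b_i)=\tilde a_i:=a_i+\frac{D\tilde c_i}{\tilde c_i}\quad(2\leq i\leq r).
\end{equation}
Let $n$ be the total degree of $P$ in its first variable and the derivatives of that variable, and let $P^*\neq0$ be the part of that degree. Taking the residue of $\eps^nP(s(b))=0$, we obtain
\begin{equation}\label{top relation}
P^*(d_1q,\tilde a_2,\ldots,\tilde a_r)=0.
\end{equation}
Since $q$ is differentially transcendental over $k$, this is a nonzero differential relation among $\tilde a_2,\ldots,\tilde a_r$ with coefficients in $k'$.

\textbf{Step 3:} Put $\tilde\xi_i=\tilde c_i\xi_i\in\Omega'$ for $2\leq i\leq r$, and let $E''=\ol{E'(\xi_1)}$, which is a differential subfield of $\Omega'$. Because $q,z_2,\ldots,z_m$ are differential indeterminates over $\Omega$, the $y_l$ are differentially independent over $k'$, and $\xi_1,\ldots,\xi_r$ is a transcendence basis of $\Omega'$ over $E'$. Thus $\Omega'$ is algebraic over $k'\langle y\rangle$, and $\tilde\xi_2,\ldots,\tilde\xi_r$ is a transcendence basis of $\Omega'$ over $E''$ with logarithmic derivatives $\tilde a_i\in E''$.

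The induction hypothesis applies to $k'\subset E''\subset\Omega'$. It says that $\tilde a_2,\ldots,\tilde a_r$ are differentially independent over $k'$, which contradicts (\ref{top relation}).

Therefore the $a_i$ are differentially independent over $k$. They lie in $k\langle\xi_1,\ldots,\xi_r\rangle$, so this subfield of $\Omega$ has differential transcendence degree $r$. The remaining statements follow.
\end{proof}

\section{The Rank of a Symmetry Group and the Number of Controls}

\subsection{Necessity of the Rank Bound}
We return to an algebraic control system $K$ over $k$, and we write $\Omega=\ol K$.

\begin{defn}
Let $T$ be a torus in an algebraic symmetry group of $K$. A nonzero $\xi\in K$ is a \textbf{relative invariant} of \textbf{weight} $\chi$ if $g\cdot\xi=\chi(g)\xi$ for all $g\in T$, where $\chi$ is a character of $T$.
\end{defn}

\begin{lem}\label{torus}
Let $\dim T=r$, and let $K^T$ be the differential field of invariants. Each $K_N$ is generated over $k$ by relative invariants. There are relative invariants $\xi_1,\ldots,\xi_r$ whose weights are a basis of the character lattice. They are algebraically independent over $K^T$, they satisfy $D\xi_i/\xi_i\in K^T$, and $K=K^T(\xi_1,\ldots,\xi_r)$.
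\end{lem}
\begin{proof}
A normal variety with a torus action is covered by invariant affine open sets \cite{Sumihiro}. Apply this to the smooth locus of $M_N$. The coordinate ring of such an open set is a sum of weight spaces, which gives the first statement.

The weights that occur in $K$ form a subgroup of the character lattice, and this is the whole lattice because the action is faithful. So the $\xi_i$ exist. Every relative invariant is an invariant times a monomial in the $\xi_i$. Distinct monomials have distinct weights, so they are linearly independent over $K^T$. Finally, $D$ preserves weights because it commutes with $T$.
\end{proof}

\begin{thm}\label{main}
Let $K$ be an algebraically flat control system with $m$ controls, and let $G$ be an algebraic symmetry group of $K$. Then relative invariants of a torus $T\subset G$ that have linearly independent weights are differentially independent over $k$. In particular,
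\[
\rank G\leq m.
\]
\end{thm}
\begin{proof}
By Lemma \ref{torus}, the given relative invariants can be completed to a list of $\dim T$ relative invariants with independent weights. This list is a transcendence basis of $\Omega$ over $E=\ol{K^T}$, and its logarithmic derivatives are in $E$. Apply Theorem \ref{core}. For the last statement, take $T$ to be a maximal torus.
\end{proof}

The first statement of the theorem shows that what matters is the number of controls that actually reach the group variables.

\begin{cor}\label{connection cor}
If the system (\ref{Lie type}) is algebraically flat, then at least $\rank G$ of the components of $p$ are differentially independent over $k$.
\end{cor}
\begin{proof}
The subfield $k(G)$ of $K$ contains $\rank G$ relative invariants with independent weights. So $k\langle g\rangle$ has differential transcendence degree at least $\rank G$. Since $\dot g=gp$, this field has finite transcendence degree over $k\langle p\rangle$, and the two have the same differential transcendence degree.
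\end{proof}

\begin{cor}\label{quantum cor}
Let $H_0(t),\ldots,H_m(t)$ be traceless Hermitian $n\times n$ matrices, analytic in $t$. If the system
\begin{equation}\label{gate}
\dot U=-i\Big(H_0(t)+\sum_{j=1}^mu_jH_j(t)\Big)U,\qquad U\in SU(n),
\end{equation}
has an algebraic flat output, of any order, then $m\geq n-1$. For $N$ qubits this means $m\geq2^N-1$.
\end{cor}
\begin{proof}
The complexified system lives on $SL_n(\CC)$. This group has rank $n-1$ and acts by right translations as an algebraic symmetry group.
\end{proof}

The ruled manifold criterion says nothing about (\ref{gate}). For a single qubit with two controls, flatness was established and used to design gates in \cite{PR}. Corollary \ref{quantum cor} shows that an extension to $N$ qubits by algebraic flat outputs needs exponentially many controls, however the Hamiltonians are chosen.

\begin{remark}
Allowing a change of the time variable raises the bound by exactly one. Let $k=\ol{\CC(t)}$. Suppose that there are $\tau,y_1,\ldots,y_m\in\Omega$ with $D\tau\neq0$ such that $\tau$ and the derivatives $d^jy_l/d\tau^j$, $j\geq0$, form a transcendence basis of $\Omega$ over $\CC$. Then $\rank G\leq m+1$.
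\end{remark}
To see this, adjoin indeterminates $\omega_0,\omega_1,\ldots$ and define a derivation $\delta$ by $\delta=\omega_0D$ on $\Omega$ and $\delta\omega_j=\omega_{j+1}$. The resulting field is algebraic over the $\delta$-field generated over $\CC$ by the $m+1$ differentially independent elements $\tau,y_1,\ldots,y_m$. Since $\delta\xi_i/\xi_i=\omega_0D\xi_i/\xi_i$, Theorem \ref{core} applies with $E=\ol{K^T(\omega_0,\omega_1,\ldots)}$. Example \ref{log example} attains this bound with $\tau=x_1$ and $y=x_2$, because $t=(x_1/x_2)\,dx_2/dx_1$.

\subsection{Necessity in the Case of Equality}
In this subsection $G$ is a simple algebraic symmetry group of an algebraically flat system $K$ with $m$ controls. Let $T$ be a maximal torus, of dimension $r$, and let $\mf b=\mf t\oplus\mf n$ be a Borel subalgebra. The Lie algebra $\mf g$ acts faithfully on $\Omega$ by $k$-derivations that commute with $D$.

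Take $\xi_1,\ldots,\xi_r$ as in Lemma \ref{torus} and put $E=\ol{K^T}$. Extend $\chi\mapsto\xi^\chi$ to a homomorphism $\QQ^r\to\Omega^\times$. We call $c\,\xi^\chi$, with $c\in E^\times$, a \textit{monomial} of weight $\chi$. It is an eigenvector of $\mf t$ with that weight.

We will degenerate a flat output until it gives one step of a cascade that is invariant under $\mf b$. The procedure follows the usual proof of the Borel fixed point theorem, one subgroup at a time. The object that survives the degeneration is the following.

\begin{defn}
A \textbf{flag} is a chain $k=F_0\subset F_1\subset F_2\subset\cdots$ of algebraically closed subfields with union $\Omega$ such that $\trdeg(F_n/k)=n$ and $DF_n\subset F_{n+m}$ for all $n$.
\end{defn}

\begin{lem}\label{invariant flag}
There is a flag in which every $F_n$ is $\mf b$-stable and is algebraic over a field generated by monomials.
\end{lem}
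\begin{proof}
Adjoining $y_1,\ldots,y_m,\dot y_1,\ldots,\dot y_m,\ldots$ one at a time, and taking algebraic closures, gives a flag. Write $\Omega_N=\ol{K_N}$. In any flag, each $F_n$ is contained in some $\Omega_N$, and each $\Omega_N$ is contained in some $F_n$.

\textbf{Step 1:} List the positive root vectors in order of decreasing height. Let $X$ be one of them and let $\mf n_0$ be the span of its predecessors, which is an ideal of $\mf n$. Given an $\mf n_0$-stable flag, we construct one that is also $X$-stable.

For $f\in K$, the element $\exp(cX)\cdot f$ is a rational function of $c$. Putting $c=\eps^{-1}$ defines a differential embedding of $K$ in $H(\Omega,\QQ,0)$, and we extend it to an embedding $\phi$ of $\Omega$. For an algebraically closed field $F$ between $k$ and $\Omega$, let
\[
F^\sharp=\ol{\phi(F)(\eps)}\subset H(\Omega,\QQ,0),\qquad \wh F=\res F^\sharp\subset\Omega.
\]
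The field $\wh F$ is algebraically closed. We have $\wh k=k$, and $\wh{\Omega}_N=\Omega_N$ because $\phi(K_N)(\eps)=K_N(\eps)$. If $F\subset\Omega_N$, then (V3) gives
\[
\trdeg(\wh F/k)\leq\trdeg(F/k),\qquad\trdeg(\Omega_N/\wh F)\leq\trdeg(\Omega_N/F).
\]
The left sides and the right sides have the same sum, so both are equalities. Moreover $DF_n^\sharp\subset F_{n+m}^\sharp$, and $D$ commutes with $\res$. Hence the $\wh F_n$ form a flag.

Let $\mf g$ act on series through their coefficients. For $Y\in\mf n_0$ we have $Y\circ\exp(cX)=\exp(cX)\circ(e^{-c\ad X}Y)$ on $K$, and $e^{-c\ad X}Y$ is a polynomial in $c$ with coefficients in $\mf n_0$. So $Y\circ\phi$ is a $\CC[\eps^{-1}]$-linear combination of maps $\phi\circ Y'$ with $Y'\in\mf n_0$, first on $K$ and then on $\Omega$. Thus $Y$ preserves $F_n^\sharp$ and $\wh F_n$.

Finally, the derivation $X+\eps^2\partial_\eps$ annihilates $\phi(K)$, and hence $\phi(\Omega)$. It sends $\eps$ to $\eps^2$, so it preserves $F_n^\sharp$. It induces $X$ on residues, and so $X$ preserves $\wh F_n$. After finitely many repetitions we have an $\mf n$-stable flag.

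\textbf{Step 2:} Let $\iota$ be the embedding (\ref{iota}). If $\iota f$ has leading term $c\,\eps^{\chi\cdot\nu}$, put $\init f=c\,\xi^\chi$. Let $\init F$ be the algebraic closure of the field generated by the $\init f$ with $f\in F^\times$. Its transcendence degree over $k$ is the left side of (V3) for the extension $k\subset F$ and the valuation $v\circ\iota$.

By Lemma \ref{torus}, $K_N$ is generated by elements with $\init f=f$. Together with (V3), this gives $\init\Omega_N=\Omega_N$. Applying (V3) to $k\subset F\subset\Omega_N$, as in Step 1, we find $\trdeg(\init F/k)=\trdeg(F/k)$.

Now let $Y$ be either $D$ or a root vector. Then $Y$ maps $E\xi^\chi$ into $E\xi^{\chi+\alpha}$ for a fixed $\alpha$. So it acts term by term on $H$, and this action is compatible with $\iota$, first on $E(\xi)$ and then on $\Omega$. Consequently $Y(\init f)$ is either zero or equal to $\init(Yf)$. It follows that the $\init F_n$ form an $\mf n$-stable flag. They are algebraic over fields generated by monomials, so they are also $\mf t$-stable.
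\end{proof}

\begin{prop}\label{equality}
If $\rank G=m$, then some simple root has coefficient $1$ in the highest root of $\mf g$. Equivalently, $\mf g$ is not of type $G_2$, $F_4$, or $E_8$.
\end{prop}
\begin{proof}
Take the flag of Lemma \ref{invariant flag}, and let $n$ be the least index for which $k\langle F_n\rangle$ has differential transcendence degree $m$. Put $L=\ol{k\langle F_{n-1}\rangle}$ and choose $\zeta\in F_n\setminus F_{n-1}$. Then $L$ has differential transcendence degree $m-1$, and $\zeta$ is transcendental over $L$. Both $L$ and $C=\ol{L(\zeta)}$ are $\mf b$-stable.

We claim that $\Omega$ is algebraic over $L\langle\zeta\rangle$. Let $j\geq n$, and choose $f_1,\ldots,f_s\in F_j$ so that the $Df_i$ form a transcendence basis of $F_j(DF_j)$ over $F_j$. Then $k\langle F_j\rangle$ is algebraic over the field generated by $F_j$ and all derivatives of the $f_i$, so $s\geq m$. Since $DF_j\subset F_{j+m}$, we conclude that $F_{j+m}=\ol{F_j(DF_j)}$. The claim follows by iteration. In particular, $\mf b$ acts faithfully on $C$.

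The field $L$ is algebraic over a field generated by monomials, since the derivative of a monomial is zero or a monomial. If $m$ of these monomials had independent weights, then by Theorem \ref{core} they would be differentially independent, which is impossible in $L$. Since $\dim\mf t=m$, there is a nonzero $h\in\mf t$ that annihilates $L$.

Choose a simple root $\alpha$ with $\alpha(h)\neq0$. The elements of $\mf b$ that annihilate $L$ form an ideal containing $h$. This ideal contains the root vector $e_\alpha$, and hence it contains the sum $\mf u$ of the root spaces in which $\alpha$ has positive coefficient. Thus $\mf u$ acts faithfully by $L$-derivations on the field $C$, which has transcendence degree one over $L$.

Let $Z\in\mf u$ be a highest root vector. On $C$, every $Y\in\mf u$ has the form $Y=\varphi Z$ with $\varphi\in C$. From $[Z,Y]=0$ we get $Z\varphi=0$, and so $\varphi\in L$. Therefore $\mf u$ is abelian. But $\mf u$ is the nilradical of a maximal parabolic subalgebra, and it is generated by the root spaces in which $\alpha$ has coefficient $1$. So no root has a larger coefficient at $\alpha$.

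The coefficients of the highest root are $(3,2)$ for $G_2$, $(2,3,4,2)$ for $F_4$, and $(2,3,4,6,5,4,3,2)$ for $E_8$. In every other type one of them is $1$.
\end{proof}

\subsection{Sufficiency in the Case of Equality}
To see that all of the remaining types occur, we use the standard differential system on the flag manifold \cite{Yamaguchi}, whose integral curves also solve the Toda equations \cite{Nie}. Integration-free formulas for its integral curves are classical in type $A$ and in type $B_2$, where the system is an Engel structure (compare \cite{Bryant}). The construction below iterates the cascade step of \cite{Vassiliou} and \cite{Klotz}: with all controls but one regarded as given, the remaining equations are linear.

\begin{prop}\label{Frenet}
Let $G$ be an adjoint simple group of rank $\ell$, not of type $G_2$, $F_4$, or $E_8$. Then $G$ is an algebraic symmetry group of $k\langle y_1,\ldots,y_\ell\rangle$, where the $y_l$ are differential indeterminates.
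\end{prop}
\begin{proof}
Let $B^-$ be the opposite Borel subgroup. The simple root spaces span a $B^-$-stable subspace of $\mf g/\mf b^-$, and so they define a $G$-invariant distribution of rank $\ell$ on $G/B^-$. Thus $G$ is an algebraic symmetry group of the associated driftless system. On the open cell, identified with $U=\exp\mf n$, this system is
\begin{equation}\label{standard}
g^{-1}\dot g=u_1e_1+\cdots+u_\ell e_\ell,\qquad g\in U,
\end{equation}
where the $e_j$ are simple root vectors. It is enough to show, for $k=\CC$, that its field has $\ell$ differential generators.

No subdiagram of the Dynkin diagram has a component of type $G_2$, $F_4$, or $E_8$. So, removing one node at a time, we can number the simple roots in such a way that $\alpha_j$ has coefficient at most $1$ in every root supported on $\alpha_1,\ldots,\alpha_j$. Let $U_j\subset U$ be the subgroup whose Lie algebra is generated by $e_1,\ldots,e_j$. Then $U_j=\exp(\mf a_j)\rtimes U_{j-1}$, where $\mf a_j$ is the ideal generated by $e_j$. This ideal is abelian, and it is spanned by $\Ad(U_{j-1})e_j$.

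Let $S_j$ be the field of the system (\ref{standard}) on $U_j$, with controls $u_1,\ldots,u_j$. Assume by induction that $S_{j-1}=\CC\langle y_1,\ldots,y_{j-1}\rangle$. The generators are differentially independent because there are $j-1$ controls, so the constants of $S_{j-1}$ are $\CC$. Writing $g=\exp(x)h$ with $x\in\mf a_j$ and $h\in U_{j-1}$, we see that $S_j$ is obtained by adjoining the linear system
\[
\dot x=u_j\beta,\qquad\beta=\Ad(h)e_j.
\]
The $n=\dim\mf a_j$ components of $\beta$ lie in $S_{j-1}$ and are linearly independent over $\CC$. Hence their Wronskian is not zero, and there is a covector $\eta$ over $S_{j-1}$ with $\eta\cdot\beta^{(i)}=0$ for $i\leq n-2$ and $\eta\cdot\beta^{(n-1)}=1$.

Differentiating, we find that $\eta^{(i)}\cdot\beta^{(i')}$ is $0$ for $i+i'\leq n-2$ and is $\pm1$ for $i+i'=n-1$. So $\eta,\ldots,\eta^{(n-1)}$ are linearly independent, and $y_j=\eta\cdot x$ satisfies $y_j^{(i)}=\eta^{(i)}\cdot x$ for $i\leq n-1$. These equations determine $x$ rationally, and then $u_j$. Therefore $S_j=S_{j-1}\langle y_j\rangle$.
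\end{proof}

\begin{ex}\label{G2 example}
The driftless system with five states and three controls defined by
\begin{equation}\label{G2 system}
\dot y=p\,\dot x,\qquad \dot z=2q\,\dot p-q^2\,\dot x
\end{equation}
is algebraically flat and has $G_2$ as an algebraic symmetry group.
\end{ex}
Indeed, the Hilbert--Cartan system $\langle dy-p\,dx,\ dp-q\,dx,\ dz-q^2dx\rangle$ is the invariant rank two distribution on the open cell of a five-dimensional flag manifold of $G_2$ \cite{Cartan}, \cite{Yamaguchi}, and (\ref{G2 system}) is its first derived system. The functions $(x,y,z)$ are an algebraic flat output, since the first equation gives $p$ and the second is a quadratic equation for $q$.

For a complex simple Lie algebra $\mf g$, let $\mu(\mf g)$ be the least number of controls of an algebraically flat system that has an algebraic symmetry group with Lie algebra $\mf g$. It is finite, as the system of all curves in $G$ shows. Adding free controls shows that $\mf g$ occurs with $m$ controls exactly when $m\geq\mu(\mf g)$.

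\begin{thm}\label{classification}
If $\mf g$ is of classical type, $E_6$, or $E_7$, then $\mu(\mf g)=\rank\mf g$. In the remaining cases,
\[
\mu(G_2)=3,\qquad\mu(F_4)\geq5,\qquad\mu(E_8)\geq9.
\]
\end{thm}
\begin{proof}
The lower bounds are Theorem \ref{main} and Proposition \ref{equality}. The upper bounds are Proposition \ref{Frenet} and Example \ref{G2 example}.
\end{proof}

In particular, the simple algebraic symmetry groups of algebraically flat systems with two controls have exactly the types $A_1$, $A_2$, and $B_2$. With three controls one adds exactly $A_3$, $B_3$, $C_3$, and $G_2$.

\subsection{Final Thoughts and Open Questions}
Cascade linearization uses controls to pay for the reconstruction equation. Theorem \ref{main} shows that, with algebraic flat outputs, no other method can avoid this cost: each dimension of a maximal torus requires an arbitrary function of its own. The test is easy to apply, since it needs only the rank of the group.

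The proof uses its hypotheses in two places. Algebraicity lets us follow a trajectory out to infinity along the torus. Flatness, as opposed to the mere existence of a parametrization, provides the functions $\iota y_l$ that are perturbed in Section \ref{perturb section}. Each of these suggests a question.

\begin{Q}
If a system with $m$ controls has a smooth flat output and a semisimple symmetry group $G$, must $\rank G\leq m$?
\end{Q}
By Example \ref{log example}, a proof would have to use more of $G$ than its maximal torus.

\begin{Q}
Does Theorem \ref{main} hold for systems that are only explicitly integrable by algebraic formulas, that is, when $K$ embeds in $\ol{k\langle y\rangle}$?
\end{Q}

Finally, the case of equality is not completely understood.

\begin{Q}
If an algebraically flat system with $m$ controls has a torus of dimension $m$ as an algebraic symmetry group, does it have a flat output consisting of monomials $c\,\xi^\chi$? And what are $\mu(F_4)$ and $\mu(E_8)$?
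\end{Q}
A positive answer to the first part would be the differential analogue of the conjugacy of $m$-dimensional tori in the Cremona group. It would also produce symmetry-preserving flat outputs, in the sense of \cite{MMR}, for such tori.

\begin{thebibliography}{99}

\bibitem{Berkovich} V.~G. Berkovich, \textit{Spectral Theory and Analytic Geometry over Non-Archimedean Fields}, Amer. Math. Soc., 1990.

\bibitem{Bryant} R.~L. Bryant, Conformal and minimal immersions of compact surfaces into the 4-sphere, \textit{J. Differential Geom.} 17 (1982), 455--473.

\bibitem{Cartan} \'E. Cartan, Les syst\`emes de Pfaff \`a cinq variables et les \'equations aux d\'eriv\'ees partielles du second ordre, \textit{Ann. Sci. \'Ecole Norm. Sup.} 27 (1910), 109--192.

\bibitem{CLM} B. Charlet, J. L\'evine, and R. Marino, On dynamic feedback linearization, \textit{Systems Control Lett.} 13 (1989), 143--151.

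\bibitem{CKV} J.~N. Clelland, T.~J. Klotz, and P.~J. Vassiliou, Dynamic feedback linearization of control systems with symmetry, \textit{SIGMA} 20 (2024), 058.

\bibitem{DTV} J. De Don\'a, N. Tehseen, and P.~J. Vassiliou, Symmetry reduction, contact geometry, and partial feedback linearization, \textit{SIAM J. Control Optim.} 56 (2018).

\bibitem{Demazure} M. Demazure, Sous-groupes alg\'ebriques de rang maximum du groupe de Cremona, \textit{Ann. Sci. \'Ecole Norm. Sup.} (4) 3 (1970), 507--588.

\bibitem{EP} A.~J. Engler and A. Prestel, \textit{Valued Fields}, Springer, 2005.

\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, \textit{Internat. J. Control} 61 (1995), 1327--1361.

\bibitem{Klotz} T.~J. Klotz, \textit{Geometry of Cascade Feedback Linearizable Control Systems}, thesis, University of Colorado, arXiv:2102.08521.

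\bibitem{KV} T.~J. Klotz and P.~J. Vassiliou, Quotients of invariant control systems, arXiv:2508.01038.

\bibitem{Kolchin} E.~R. Kolchin, \textit{Differential Algebra and Algebraic Groups}, Academic Press, 1973.

\bibitem{MacLane} S. MacLane, The universality of formal power series fields, \textit{Bull. Amer. Math. Soc.} 45 (1939), 888--890.

\bibitem{MMR} P. Martin, R.~M. Murray, and P. Rouchon, Flat systems, in \textit{Plenary Lectures and Mini-Courses}, European Control Conference, Brussels, 1997.

\bibitem{MR} P. Martin and P. Rouchon, Feedback linearization and driftless systems, \textit{Math. Control Signals Systems} 7 (1994), 235--254.

\bibitem{Nie} Z. Nie, Toda field theories and integral curves of standard differential systems, arXiv:1510.04808.

\bibitem{PR} P.~S. Pereira da Silva and P. Rouchon, Flatness-based control of a single qubit gate, \textit{IEEE Trans. Automat. Control} 53 (2008), 775--779.

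\bibitem{Rouchon} P. Rouchon, Necessary condition and genericity of dynamic feedback linearization, \textit{J. Math. Systems Estim. Control} 4 (1994).

\bibitem{Sluis} W.~M. Sluis, A necessary condition for dynamic feedback linearization, \textit{Systems Control Lett.} 21 (1993), 277--283.

\bibitem{Sumihiro} H. Sumihiro, Equivariant completion, \textit{J. Math. Kyoto Univ.} 14 (1974), 1--28.

\bibitem{Vassiliou} P.~J. Vassiliou, Cascade linearization of invariant control systems, \textit{J. Dyn. Control Syst.} 24 (2018).

\bibitem{WKK} J. Welde, M.~D. Kvalheim, and V. Kumar, The role of symmetry in constructing geometric flat outputs for free-flying robotic systems, arXiv:2209.11869.

\bibitem{Yamaguchi} K. Yamaguchi, Differential systems associated with simple graded Lie algebras, \textit{Adv. Stud. Pure Math.} 22 (1993), 413--494.

\end{thebibliography}

\end{document}
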